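# Minimax Estimation of the Invariant Density of an Expanding System with Weak Measurement Noise

Claude

*Autonomous unpublished manuscript*

**Abstract:** We observe $n$ points of an orbit of an unknown $C^{s+1}$ expanding map of the $d$-torus. They are corrupted by an i.i.d. noise of known law, whose level $\sigma$ is below a fixed constant. For Gaussian ($b=2$), Laplace ($b=1$) and other exponential-power noises of index $b\ge1$, the minimax pointwise quadratic risk for the invariant density is, up to a logarithmic factor,
$$\Big((\sigma^2/n)^{\frac{2s}{2s+2+d}}+n^{-\frac{2s}{d}}\Big)\,n^{\kappa},\qquad \kappa=e^{-(\Gamma+o(1))/\sigma^b}\quad(\sigma\to0).$$
The constant $\Gamma$ is given by the least distance between two homoclinic orbits. A sharp transition follows at $\sigma^b=\Gamma/\ln\ln n$. We also give an upper bound for every known noise with small second moment.

**Keywords:** Invariant Density, Expanding Map, Deconvolution, Minimax Rate, Homoclinic Pair.

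## 1 Introduction

This paper is concerned with the best accuracy with which the invariant density of a deterministic system can be recovered from noisy measurements. Let $E=\mathbb R^d/\mathbb Z^d$ and let $\varphi:E\to E$ be an unknown map with invariant density $f=f_\varphi$. The state evolves according to
$$X_t=\varphi(X_{t-1}),\qquad t\ge1, \tag{1.1}$$
where $X_0$ has density $f$. The data are
$$Y_t=X_t+\varepsilon_t \pmod 1,\qquad t=0,\dots,n-1. \tag{1.2}$$

Blanke, Bosq and Guégan (2003) studied the Euclidean version of this model with kernel estimators. Under a dependence condition, they obtained the rates of the i.i.d. deconvolution problem, which are logarithmic for Gaussian noise. They also asked how large a noise is compatible with the classical noise-free rate.

Kernel estimators use one observation at a time, and so they ignore relation (1.1). We determine how much can be gained from this relation when $\varphi$ is smooth and expanding and the noise level is below a constant independent of $n$. The reference rate is
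$$r_n(\sigma)=(\sigma^2/n)^{\frac{2s}{2s+2+d}}+n^{-\frac{2s}{d}}. \tag{1.3}$$
Its first term is the rate for the derivative of a $C^{s+1}$ regression function whose design is observed without error. Our main result, Theorem 4.3, shows that the errors in the design cost a further factor $n^\kappa$. For exponential-power noises it gives the exact exponential order of $\kappa$ as $\sigma\to0$, with the same constant in the upper and lower bounds. This order is set by the tail of the noise, and not by the decay of its characteristic function.

Section 2 describes the noises and Section 3 the maps. Section 4 contains the estimator and the risk bounds. Section 5 treats noises which vanish as $n$ grows. All proofs are gathered in Section 6.

## 2 Two classes of noises

For $x\in E$, let $|x|$ and $|x|_b$ be the smallest Euclidean and $\ell^b$ norms of a lift of $x$ to $\mathbb R^d$, where $1\le b<\infty$. For a sequence we put $\|x\|_b=(\sum_j|x_j|_b^b)^{1/b}$. The $\varepsilon_t$ are always i.i.d. and independent of $X_0$, and their law is known.

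- **General noise of level $\sigma$.** We only suppose that $\mathrm E|\varepsilon_0|^2\le\sigma^2$. The noise need not be centered or have a density, and its characteristic function may vanish.

- **Exponential-power noise of index $b$ and scale $\sigma$.** Here $\varepsilon_t=\sigma\xi_t \pmod 1$, where the coordinates of $\xi_t$ are independent with density proportional to $\exp(-|x|^b/b)$. The Laplace law ($b=1$) is the standard ordinary smooth noise, and the Gaussian law ($b=2$) is the standard supersmooth one.

If $X_t\in[0,1)^d$ and $X_t+\varepsilon_t$ is recorded in $\mathbb R^d$, our upper bounds apply after reduction modulo 1. The lower bounds concern model (1.2).

## 3 Expanding maps and their invariant measures

Fix $s>0$, $\lambda>1$, $L>0$ and a $d\times d$ matrix $A$. We write $C^s$ for the Hölder space with $\lceil s\rceil-1$ derivatives, and we put $\alpha=\min(s,1)$.

**Assumptions A3.1**

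(i) $|D\varphi(x)w|>\lambda|w|$ for all $x\in E$ and $w\ne0$.

(ii) $\|D\varphi-A\|_{C^s}<L$.

Let $\mathcal F$ be the class of such maps. We suppose that it is known and nonempty, and we denote by $M$ a common Lipschitz constant. The $r$-adic maps and their smooth perturbations are examples. The density $f$ is then of class $C^s$, so that $s=2$ corresponds to the smoothness used by Blanke, Bosq and Guégan (2003).

The following facts are essentially classical (see Baladi, 2000). We need them uniformly over $\mathcal F$.

**Proposition 3.1**

*There are $r_0,c,C>0$ and $\vartheta<1$ such that the following holds for all $\varphi,\psi\in\mathcal F$.*

*(i) The map $\psi$ has degree at most $C$, and it lifts to a diffeomorphism $\Psi$ of $\mathbb R^d$ whose inverse is $1/\lambda$-Lipschitz. Moreover $|\psi x-\psi x'|\ge\lambda|x-x'|$ when $|x-x'|\le2r_0$.*

*(ii) If $|a_{j+1}-\psi a_j|\le\delta$ for $j<q$ and $z\in E$, there is a $\psi$-orbit $x$ with $x_q=z$ and*
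$$|x_j-a_j|\le\delta/(\lambda-1)+\lambda^{j-q}|z-a_q|.$$
*We call it the pull-back of $z$ along $a$.*

*(iii) The invariant density is unique, $f_\varphi\ge c$, $\|f_\varphi\|_{C^\alpha}\le C$, and*
$$\Big|\mathrm E[F(X_0)\mid X_q]-\int Ff_\varphi\Big|\le C\vartheta^q\|F\|_{C^\alpha}.$$

*(iv) If $\|\varphi-\psi\|_\infty\le\delta\le c$, then $\|f_\varphi-f_\psi\|_\infty\le C\delta^{s/(s+1)}\ln(1/\delta)$.*

A *homoclinic pair* consists of two distinct orbits $(x_j)_{j\le0}$ and $(x'_j)_{j\le0}$ of the same map in $\mathcal F$, with $x_0=x'_0$ and $\|x-x'\|_b<\infty$. Taking the infimum over all such pairs, we define
$$\Delta=\inf\|x-x'\|_b,\qquad \Gamma=\frac1b\Big(\frac\Delta2\Big)^b. \tag{3.1}$$
By (i) and (ii), $0<\Delta<\infty$.

For example, let $d=1$, let $A\ge2$ be an integer and let $\lambda<A$. Two distinct preimages of a point are at least $1/(A+L)$ apart, and one step backward divides a distance by at most $A+L$. The linear map has a pair with distances $A^{-1},A^{-2},\dots$. Hence
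$$\frac1{b2^b((A+L)^b-1)}\le\Gamma\le\frac1{b2^b(A^b-1)}.$$
For Gaussian noise and $A=2$, we get $\Gamma\to1/24$ as $L\to0$.

**Lemma 3.2**

*For all $\eta,r>0$ there is an integer $J$ such that two orbits $x,x'$ of a map in $\mathcal F$, indexed by $[-J,J]$ and with $\|x-x'\|_b<\Delta-\eta$, satisfy $|x_0-x'_0|\le r$.*

## 4 Model with errors-in-variables

The optimal i.i.d. deconvolution rates are due to Carroll and Hall (1988) and Fan (1991). Comte, Dedecker and Taupin (2008) attain them adaptively for dependent inputs, including expanding maps. Maldonado (2012) gives fluctuation bounds for kernel estimators along noisy orbits. Dependence is used to obtain identifiability by Gassiat, Le Corff and Lehéricy (2020), and consistency of likelihood methods for dynamical systems is proved by McGoff et al. (2015).

Closest in spirit are Lalley (1999) and Lalley and Nobel (2006). They show that a small bounded noise can be removed from a hyperbolic orbit, whereas homoclinic pairs make this impossible for Gaussian noise. Our lower bound turns their obstruction into a loss of Fisher information.

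The estimator borrows three known devices. The first is minimum distance decoding, whose errors are governed by half the least distance between signals (Forney, 1972). The second is the inversion of a confusion matrix (see Natarajan et al., 2013). The third is the median of means (Nemirovsky and Yudin, 1983).

### 4.1 Definition of the estimator

Fix $b\ge1$ and $\eta\in(0,\Delta/2)$. Put
$$r=\frac1{4M+4},\qquad \tau=\min\Big(\frac\eta5,\frac r{6\sqrt d}\Big),\qquad\theta=\lambda^{-1/2}.$$
Take $J$ from Lemma 3.2 and define
$$p=\mathrm P\big(\|(\varepsilon_0,\dots,\varepsilon_{2J})\|_b>\Delta/2-\eta\big). \tag{4.1}$$

In the construction and in its analysis, $c$ and $C$ depend only on $\mathcal F,b,\eta$. Note that $p\le C\sigma^2$. The tuning constants $c_0,1/\ell_0,\zeta,\delta_0,\sigma_0$ are chosen in this order, each small enough given the preceding ones. A constant which may depend on them is written $C'$.

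We start from a pilot $\psi\in\mathcal F$ with $\|\varphi-\psi\|_\infty\le\delta\le\delta_0$. The aim is to estimate the small $\mathbb R^d$-valued function $v=\varphi-\psi$.

**(a) Decoding a block.** Let $y=(y_0,\dots,y_{\ell-1})\in E^\ell$ and $z\in E$. Put $I_j=[j-J,j+J]$ if this window lies in $[0,\ell)$, and $I_j=\{j\}$ otherwise. Let $\mathcal N_j$ be a $\tau$-net for $\|\cdot\|_b$ of the set of $\psi$-orbits indexed by $I_j$, with at most $C$ elements. Fix a Lipschitz function $\chi\ge0$, supported in $[-\frac34,\frac34]^d$, such that $\sum_{i\in\mathbb Z^d}\chi(\cdot+i)=1$. It equals 1 on $[-\frac14,\frac14]^d$.

1. Independently for each $j<\ell$, draw $u\in\mathcal N_j$ with probability proportional to
$$\Big(\tau+\min_{u'\in\mathcal N_j}\|y-u'\|_b-\|y-u\|_b\Big)_+,$$
the norms being taken over $I_j$. Set $a_j=u_j$. Finally set $a_\ell=z$.
2. Let $\hat a_0\in[0,1)^d$ lift $a_0$. Successively choose the lift $\hat a_{j+1}$ of $a_{j+1}$ with probability $\chi(\hat a_{j+1}-\Psi\hat a_j)$.
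3. Put $\hat x_j=\Psi^{j-\ell}\hat a_\ell$ for $0\le j\le\ell$, and reduce modulo 1.

The result is a random $\psi$-orbit ending at $z$. We denote its law by $\Phi^y_z$.

**(b) Removing the bias of the decoder.** Let $\langle\cdot\rangle:E\to\mathbb R^d$ be a Lipschitz map equal to the identity on $\{|x|\le1/4\}$, and put $\rho(y)=\langle y_1-\psi y_0\rangle$. For a $\psi$-orbit $x=(x_0,\dots,x_\ell)$, define
$$Q(x,\cdot)=\mathrm E\,\Phi^{x+\varepsilon}_{x_\ell},\qquad R(x,\cdot)=\mathrm E\big[\rho(x+\varepsilon)\,\Phi^{x+\varepsilon}_{x_\ell}\big].$$
For each end point these are known finite matrices. We set
$$W^y_z=\Phi^y_zQ^{-1},\qquad U^y_z=\rho(y)\Phi^y_z-W^y_zR. \tag{4.2}$$
The signed measure $W^y_z$ takes the place of the deconvolution kernel.

**(c) Joining the blocks.** Let
$$\ell_i=\min\big(2^i\ell_0,\lfloor\zeta/(2p)\rfloor\big),\qquad q_i=\ell_0+\dots+\ell_{i-1},$$
where the second term of the minimum is infinite if $p=0$. Block $i$ uses the $Y_j$ with $q_i\le j<q_{i+1}$. We define measures on the $\psi$-orbits indexed by $[0,q_i]$ and ending at $z$ by
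$$\nu_1(z)=U_z,\qquad \nu_{i+1}(z)=\sum_xW_z(x)\;\nu_i(x_{q_i})\otimes[x]. \tag{4.3}$$
Here $U_z$ is computed on block 0 and $W_z$ on block $i$. The symbol $[x]$ is the unit mass at $x$, and $\otimes$ denotes concatenation.

Let $k$ be the least integer such that $m=q_k$ satisfies $\theta^m\le\delta^{2d+6}$. Let $K$ be a Lipschitz kernel supported in the unit ball, with integral 1 and vanishing moments of orders $1,\dots,\lceil s\rceil$. For $x_*\in E$, put
$$h=(c_0\delta)^{\frac1{s+1}},\qquad g=h^{-d}K\Big(\frac{\cdot-x_*}h\Big),\qquad T=\int g(x_0)\,d\nu_k(0). \tag{4.4}$$
Thus $T$ is an $\mathbb R^d$-valued function of $Y_0,\dots,Y_{m-1}$.

**(d) Iteration.** Split the sample into $\lceil C'\ln n\rceil$ segments, one for each round. The segments are used *from the last to the first*. Split each segment into $\lceil C'\ln n\rceil$ groups. To estimate the mean of a statistic, average its time shifts within each group, at times spaced by $\lceil C'\ln n\rceil$. Then take the coordinatewise median over the groups.

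Let $\mathcal F_0$ be a countable subset of $\mathcal F$, dense for the uniform distance. The first pilot minimizes the estimated mean of $|Y_1-\psi Y_0|$ over a fixed, sufficiently fine, finite net in $\mathcal F_0$. We start with $\delta=\delta_0$.

In each later round, compute the estimate $\widehat T(x_*)$ of $\mathrm E\,T$ on a regular $\delta/(10M)$-dense grid. Replace $\psi$ by the first element of $\mathcal F_0$ which is within $\delta/6$ of $\psi+\widehat T/f_\psi$ on the grid, keeping $\psi$ if there is none. Then halve $\delta$. Stop as soon as
$$\delta<\delta_n:=(\ln n)^{C'}n^{C'p}\,r_n(\sigma)^{\frac{s+1}{2s}}, \tag{4.5}$$
and return $\widehat f_n=f_\psi$. We make no claim about the computational cost of this procedure.

### 4.2 Properties of the kernel $W$

In both lemmas the noise is a general noise of level $\sigma\le\sigma_0$. The total variation norm is written $\|\cdot\|$.

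**Lemma 4.1**

*If $\ell p\le\zeta/2$, then $Q$ is invertible, $\|W_z^y\|\le2$, and $\mathrm E\,W^{x+\varepsilon}_{x_\ell}=[x]$ for every $\psi$-orbit $x$. For every $y$ and every Lipschitz $F$ on $E$, the function $z\mapsto\int F(x_0)\,dW^y_z$ has Lipschitz constant at most $C\theta^\ell\operatorname{Lip}F$.*

A block may therefore have length of order $1/p$ and still cost only a constant factor. This is the origin of the factor $n^{C'p}$.

**Lemma 4.2**

*If $\varphi,\psi\in\mathcal F$ and $\|\varphi-\psi\|_\infty\le\delta\le\delta_0$, then for every $x_*$*
$$\Big|\frac{\mathrm E\,T}{f_\psi(x_*)}-v(x_*)\Big|\le\frac\delta{16},\qquad \mathrm E|T|^2\le\Big(\ln\frac1\delta\Big)^{C'}\delta^{-C'p}\,\frac{\sigma^2+\delta^2}{h^d}.$$
*As a function of the data, $T$ is bounded and Lipschitz with constants at most $\delta^{-C'}$.*

### 4.3 Rates of convergence

**Theorem 4.1**

*Let $b\ge1$ and $\eta\in(0,\Delta/2)$. There are $\sigma_0,C'>0$ such that, for every known noise with $\mathrm E|\varepsilon_0|^2\le\sigma^2\le\sigma_0^2$ and every $n\ge3$,*
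$$\sup_{\varphi\in\mathcal F}\mathrm E\|\widehat f_n-f_\varphi\|_\infty^2\le C'(\ln n)^{C'}\,n^{C'p}\,r_n(\sigma),$$
*where $p$ is given by (4.1).*

If the noise is bounded by a small enough constant, then $p=0$. Since $f_\varphi\ge c$, the bound remains true, up to a constant, when $X_0$ has any bounded density.

For exponential-power noise of scale $\sigma$ and a point $x_*\in E$, define the minimax risk
$$\mathcal R_n(\sigma)=\inf_{\widetilde f}\sup_{\varphi\in\mathcal F}\mathrm E\big(\widetilde f-f_\varphi(x_*)\big)^2.$$

**Theorem 4.2**

*For exponential-power noise of index $b\ge1$ and every $\eta>0$, there are $\sigma_0,c>0$ such that, for $0<\sigma\le\sigma_0$ and $n\ge3$,*
$$\mathcal R_n(\sigma)\ge c\,r_n(\sigma)\,n^{\exp(-(\Gamma+\eta)/\sigma^b)}.$$

Together, these two theorems give our main result.

**Theorem 4.3**

*Under Assumptions A3.1, for exponential-power noise of index $b\ge1$ and every $\eta\in(0,\Gamma)$, there are $\sigma_0,c,C>0$ such that, for all $0<\sigma\le\sigma_0$ and $n\ge3$,*
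$$c\,n^{\exp(-(\Gamma+\eta)/\sigma^b)}\le\frac{\mathcal R_n(\sigma)}{r_n(\sigma)}\le C(\ln n)^C\,n^{\exp(-(\Gamma-\eta)/\sigma^b)}.$$

**Corollary 4.1**

*In the same setting, for fixed $\sigma$, the upper and lower limits of $-\ln\mathcal R_n(\sigma)/\ln n$ as $n\to\infty$ are both of the form*
$$\frac{2s}{2s+2+d}-\exp\Big(-\frac{\Gamma+o(1)}{\sigma^b}\Big),\qquad\sigma\to0.$$

Take $d=1$ and $s=2$. Corollaries 4.1 and 4.2 of Blanke, Bosq and Guégan (2003) give the rates $n^{-4/9}$ for Laplace noise and $(\ln n)^{-2}$ for Gaussian noise. Over $\mathcal F$, at a small fixed $\sigma$, the minimax exponent in both cases is $4/7$ minus an exponentially small positive term. For an ordinary smooth noise of order $\beta$ in dimension $d$, Theorem 4.1 improves their exponent $4/(4+d(2\beta+1))$ whenever $\beta d>1$ and $\sigma$ is small enough.

Their statements assume neither expansion nor a small noise level. They rest instead on the condition $c_n=o(n^2)$, where $c_n$ is the total variation of $\sum_{i\ne j}(P_{(X_i,X_j)}-\mu\otimes\mu)$ and $\mu$ is the invariant measure. We do not use this condition. Read literally, it fails under (1.1), because each $P_{(X_i,X_j)}$ is carried by a $\mu\otimes\mu$-null graph.

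## 5 Models with small noise

Theorem 4.3 is uniform in $\sigma$, so it applies directly to a sequence $\sigma_n\to0$. It locates the level at which the errors in the design begin to matter.

**Corollary 5.1**

*Under the assumptions of Theorem 4.3, suppose that $\sigma_n^b\ln\ln n\to\gamma\in[0,\infty)$.*

*(1) If $\gamma<\Gamma$, then $c\le\mathcal R_n(\sigma_n)/r_n(\sigma_n)\le(\ln n)^C$ for large $n$.*

*(2) If $\gamma>\Gamma$, then $\mathcal R_n(\sigma_n)/r_n(\sigma_n)=\exp\big((\ln n)^{1-\Gamma/\gamma+o(1)}\big)$.*

For $d=1$, $s=2$ and $\sigma_n=n^{-a}$ with $0<a\le3$, the minimax rate is $n^{-4(1+2a)/7}$ up to logarithms. Theorem 5.2 of Blanke, Bosq and Guégan (2003) gives $n^{-4/5}$ for $a\ge1/5$, under a condition on $c_n$. Over $\mathcal F$, no estimator reaches this rate when $a<1/5$, and a polynomially faster rate is attainable when $a>1/5$.

We do not determine the optimal power of the logarithm, nor the exact exponent at a given fixed $\sigma$. Large noise and noise acting inside the dynamics are not treated.

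## 6 Proofs

### 6.1 Proof of Proposition 3.1

Assertion (i) follows from A3.1 and the global inverse function theorem. It shows that every $z$ has a preimage within $|z-\psi a|/\lambda$ of any given point $a$. Backward induction gives (ii).

Let $\mathcal L_\varphi F(z)=\sum_{\varphi x=z}F(x)/|\det D\varphi(x)|$. Let $\mathcal C_a$ be the cone of positive functions whose logarithm has $\alpha$-Hölder constant at most $a$. By (i), $\mathcal L_\varphi$ maps $\mathcal C_a$ into $\mathcal C_{\lambda^{-\alpha}(a+C)}$, which lies in $\mathcal C_{a-1}$ for a large $a$. The probability densities in $\mathcal C_a$ form a compact convex set and are bounded away from 0 and $\infty$. Hence there is a fixed density $f\in\mathcal C_{a-1}$.

For a small $c$ we have $F-cf\in\mathcal C_a$ for every density $F\in\mathcal C_{a-1}$. By iteration, every density $F\in\mathcal C_a$ satisfies $\mathcal L_\varphi^qF-f=(1-c)^q(F_q-f)$ for some density $F_q\in\mathcal C_a$. Adding a constant to a Hölder function puts it in $\mathcal C_a$. Therefore
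$$\Big\|\mathcal L_\varphi^qF-f\int F\Big\|_\infty\le C\vartheta^q\|F\|_{C^\alpha}.$$
This gives (iii), since Hölder functions are dense in $L^1$ and $\mathrm E[F(X_0)\mid X_q]=(\mathcal L_\varphi^q(Ff)/f)(X_q)$.

For (iv), interpolation gives $\|D\varphi-D\psi\|_\infty\le C\delta^{s/(s+1)}$. The preimages of a point under $\varphi$ and $\psi$ can be paired at distance at most $\delta$. Since $\alpha\ge s/(s+1)$, we get $\|f_\varphi-\mathcal L_\psi f_\varphi\|_\infty\le C\delta^{s/(s+1)}$. The powers of $\mathcal L_\psi$ are uniformly bounded on $L^\infty$, so telescoping gives
$$\|f_\varphi-f_\psi\|_\infty\le Cq\delta^{s/(s+1)}+C\vartheta^q.$$
Take $q$ of order $\ln(1/\delta)$. ∎

### 6.2 Proof of Lemma 3.2

There are times $i<0<i'$ at which the two orbits are within $\omega=CJ^{-1/b}$ of each other. On $[i,i']$, let $x''$ be the pull-back of $x_{i'}$ along $x'$. Extend $x$ indefinitely to the past, and extend $x''$ by pulling $x''_i$ back along $x$.

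The orbits $x$ and $x''$ on $(-\infty,i']$ have the same end point. Their distance is at most $\Delta-\eta+C\omega$, which is less than $\Delta$ for large $J$. By (3.1) they coincide. Hence $|x_0-x_0'|=|x''_0-x'_0|\le\omega\le r$. ∎

### 6.3 Proof of Lemma 4.1

#### 6.3.1 Location of the decoding errors

Call $j<\ell$ *bad* if the norm $\|\varepsilon\|_b$ over $I_j$ exceeds $\Delta/2-\eta$ (for a full window) or $\tau$ (for a singleton). The set $S(\varepsilon)$ of bad times depends on the noise only, and
$$\mathrm E|S(\varepsilon)|\le\ell p+C\sigma^2\le\zeta.$$
Times in one residue class modulo $2J+1$ are bad independently. Hölder's inequality over the classes gives $\mathrm E\,a^{|S|}\le\exp(a^{2J+1}\zeta)$. Thus, for each fixed $a\ge2$,
$$\mathrm E\big[1_{S\ne\emptyset}\,a^{|S|}\big]\le2\,\mathrm E\big[a^{|S|}-1\big]\le C(a)\,\zeta. \tag{6.1}$$

For a finite multiset $S$ of times and a $\psi$-orbit $x$, let $V_S(x)$ be the set of $\psi$-orbits $x'$ such that
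$$|x'_j-x_j|\le C_1\sum_{i\in S}\lambda^{-|i-j|}\quad\text{for all }j.$$
Here $C_1\ge\sqrt d$ is a large constant depending only on $\mathcal F$. Note that $V_\emptyset(x)=\{x\}$.

**Lemma 6.1**

*Let $x$ be a $\psi$-orbit and let $y=x+\varepsilon+e$, where $\|e\|_b\le\tau$ on each window. Then $\Phi^y_z$ is carried by $V_{S(\varepsilon)}(x)$ if $z=x_\ell$, and by $V_{S(\varepsilon)+\{\ell\}}(x)$ for any $z$.*

*Proof.* The orbit $u$ drawn on $I_j$ satisfies $\|y-u\|_b\le\|y-x\|_b+2\tau$. If $j$ is not bad, it follows that $\|u-x\|_b\le\Delta-2\eta+4\tau<\Delta-\eta$ on a full window, and $\|u-x\|_b\le6\tau$ on a singleton. In both cases $|a_j-x_j|\le r$, by Lemma 3.2 and the choice of $\tau$. We count $\ell$ as bad if $z\ne x_\ell$.

Let $\bar x_j$ be a lift of $x_j$ nearest to $\hat a_j$. Since $|\hat a_{j+1}-\Psi\hat a_j|\le\sqrt d$, we always have $|\hat x_j-\hat a_j|\le\sqrt d/(\lambda-1)$. Hence $d_j=|\hat x_j-\bar x_j|$ is bounded.

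Suppose that neither $j$ nor $j+1$ is bad. The lift of $a_{j+1}$ near $\Psi\bar x_j$ is within $(M+1)r=1/4$ of $\Psi\hat a_j$, so it is chosen with probability one. Therefore $\bar x_{j+1}=\Psi\bar x_j$ and $d_j\le d_{j+1}/\lambda$.

Consequently $d_j\le C_1\lambda^{j-i}$, where $i$ is the first bad time with $i\ge j$. If there is no such time, then $d_j=0$. ∎

#### 6.3.2 Regularity of the decoder

Put $D(x,x')=\sum_{j=0}^\ell\theta^j|x_j-x_j'|$. We claim that, for any function $F$ of the orbit,
$$\|\Phi^y_z-\Phi^{y'}_z\|\le C\sum_j|y_j-y'_j|, \tag{6.2}$$
$$|\Phi^y_zF-\Phi^{y'}_{z'}F|\le C\operatorname{Lip}_D(F)\,D\big((y,z),(y',z')\big). \tag{6.3}$$

The weights in step 1 are Lipschitz in $y$, and their sum is at least $\tau$. So we can couple the two decoders, independently over $j<\ell$, in such a way that
$$\mathrm P(a_j\ne a'_j)\le C\sum_{i\in I_j}|y_i-y_i'|.$$
This proves (6.2).

Use the same lifts until the first disagreement. If it occurs at $j<\ell$, the outputs satisfy $|x_i-x'_i|\le C\lambda^{i-j}$ for $i<j$. Since $\theta\lambda>1$, their $D$-distance is at most $C\theta^j$.

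If there is no disagreement, the last lifts can be coupled at distance $|z-z'|$, except on an event of probability at most $C|z-z'|$ on which their distance is bounded. In this case $D(x,x')\le C\theta^\ell|\hat a_\ell-\hat a'_\ell|$. Summing over all cases gives (6.3).

#### 6.3.3 Inversion of $Q$

Consider a family of signed or vector measures $\nu$ on $\psi$-orbits, each with a reference orbit $x$. We say that the family has *size at most $w$* if there are numbers $w_S\ge0$, common to the whole family, such that
$$\nu=\sum_S\nu_S,\qquad \nu_S\text{ is carried by }V_S(x),\qquad\|\nu_S\|\le w_S,\qquad\sum_Sw_SC_2^{|S|}\le w.$$
The constant $C_2\ge2$ depends only on $\mathcal F$ and is fixed in the proof of Lemma 6.2.

Size dominates total variation and is subadditive. It is submultiplicative under composition of kernels, because $x'\in V_S(x)$ and $x''\in V_{S'}(x')$ imply $x''\in V_{S+S'}(x)$. It is also submultiplicative under concatenation along a common reference orbit.

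By Lemma 6.1,
$$(I-Q)(x,\cdot)=\mathrm E\big[1_{S\ne\emptyset}\big([x]-\Phi^{x+\varepsilon}_{x_\ell}\big)\big].$$
By (6.1), this kernel has size at most $C\zeta$ around $x$. By (6.3), it multiplies $\operatorname{Lip}_D$ by at most $C\zeta$, since the event $\{S\ne\emptyset\}$ does not depend on $x$.

For small $\zeta$, the series $Q^{-1}=\sum_i(I-Q)^i$ therefore converges, and
$$\operatorname{size}(Q^{-1}-I)\le C\zeta\le1,\qquad\operatorname{Lip}_D(Q^{-1}F)\le2\operatorname{Lip}_DF. \tag{6.4}$$
The lemma follows from (4.2), (6.3) and (6.4). ∎

### 6.4 Proof of Lemma 4.2

We have $m\le C\ln(1/\delta)$ and $k\le1+\log_2m+4pm/\zeta$. Hence
$$mC^k\le(\ln(1/\delta))^{C}\,\delta^{-Cp/\zeta}. \tag{6.5}$$
We take $\sigma_0$ so small that $Cp/\zeta\le1/2$ and $\ell_0p\le\zeta/2$. We may also assume that $\zeta\ell_0\le1$, $m\delta\le1$ and $\delta\le h\le1/4$.

Let $Z$ be the $\psi$-orbit obtained by pulling $X_m$ back along $X$, so that $|Z_j-X_j|\le C\delta$. From now on, sizes of measures are taken around $Z$, with weights which do not depend on $X$.

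#### 6.4.1 A localization bound

**Lemma 6.2**

*Let $B$ be a ball of radius $h$ and let $q\le m$. Let $\nu$ be a measure, depending on $X$, on the $\psi$-orbits indexed by $[0,q]$ and ending at $Z_q$. If it has size at most $w$, then $\mathrm E\,|\nu|\{x_0\in B\}\le Cwh^d$.*

*Proof.* Let $\Omega_S$ be the set of values of $X_0$ for which some $x\in V_S(Z)$ has $x_0\in B$ and $x_q=Z_q$. It suffices to show that $\operatorname{Leb}(\Omega_S)\le CC_2^{|S|}h^d$.

Pull $X_q$ back along such an $x$, using the map $\varphi$. This gives a $\varphi$-orbit $x'$ with $x'_q=X_q$ and $|x'_j-x_j|\le C\delta$. In particular $x_0'$ lies in a fixed ball $B'$ of radius $Ch$.

The set $N=\{j:C_1\sum_{i\in S}\lambda^{-|i-j|}>r_0/2\}$ has at most $C|S|$ elements, and $|x'_j-X_j|\le r_0$ outside $N$. By Proposition 3.1(i), for $j\notin N$ the point $X_j$ is determined by $X_{j+1}$ and $x'_j$, and
$$|x'_j-X_j|\le|x'_{j+1}-X_{j+1}|/\lambda.$$
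So at most $C^{|S|}$ orbits $X$ correspond to a given $x'$. Moreover $\sum_j|x'_j-X_j|^\alpha\le C|S|$, so the Jacobians of $\varphi^q$ at $X_0$ and $x'_0$ differ by a factor at most $C^{|S|}$. For a suitable $C_2$, a change of variables gives
$$\operatorname{Leb}(\Omega_S)=\int\mathcal L_\varphi^q1_{\Omega_S}\le C_2^{|S|}\int\mathcal L_\varphi^q1_{B'}=C_2^{|S|}\operatorname{Leb}(B').\qquad∎$$

#### 6.4.2 Study of the end point

Put $F_i(z)=\int g(x_0)\,d\nu_i(z)$. By (6.3), $\operatorname{Lip}_D(RF)\le C(\|F\|_\infty+\operatorname{Lip}_DF)$. With (6.3) and (6.4), this gives $\operatorname{Lip}F_1\le C\theta^{\ell_0}h^{-d-1}$. Lemma 4.1 gives $\operatorname{Lip}F_{i+1}\le C\theta^{\ell_i}\operatorname{Lip}F_i$.

Choose $\ell_0$ such that $C\theta^{\ell_0/2}\le1$. Then $\operatorname{Lip}F_k\le\theta^{m/2}h^{-d-1}\le\delta^2$. Thus $T=F_k(0)$ differs by at most $C\delta^2$ from $T'=F_k(Z_m)$, and it is enough to study $T'$.

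#### 6.4.3 Study of the bias term

A bar denotes expectation over the noise, given $X$.

*One block.* Index the block by $[0,\ell]$, fix $t\in[0,\sqrt d]$, and consider all $z$ with $|z-Z_\ell|\le t$. We claim that
$$\overline W_z=\pi+\omega,\qquad\operatorname{size}(\omega)\le C\zeta(\ell\delta+t), \tag{6.6}$$
where $\pi$ is a subprobability carried by orbits $x\in V_{\{\ell\}}(Z)$ with $|x_0-Z_0|\le C\lambda^{-\ell}t$. Moreover $\pi=[Z]$ when $t=0$.

Suppose first that $t\le t_0$, where $t_0$ is a small constant depending only on $\mathcal F,b,\eta$. Let $x^z$ be the pull-back of $z$ along $Z$. Lemma 6.1 applies with reference $x^z$ to both inputs $X+\varepsilon$ and $x^z+\varepsilon$. By Lemma 4.1,
$$\overline W_z-[x^z]=\mathrm E\big[1_{S\ne\emptyset}\big(\Phi_z^{X+\varepsilon}-\Phi_z^{x^z+\varepsilon}\big)\,\big|\,X\big]\,Q^{-1}.$$
Since $\sum_j|X_j-x^z_j|\le C(\ell\delta+t)$, the claim follows from (6.1), (6.2) and (6.4), with $\pi=[x^z]$.

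If $t>t_0$, apply Lemma 6.1 with reference $Z$ and take $\pi=\mathrm E[1_{S=\emptyset}\Phi_z^{X+\varepsilon}\mid X]$. The remainder has size at most $C\zeta\le C\zeta t/t_0$. This proves (6.6).

*The first block.* The kernel $R$ has size at most $C$. For $t\le t_0$, its definition gives
$$\overline U_z=\mathrm E\big[\rho(X+\varepsilon)\Phi_z^{X+\varepsilon}-\rho(x^z+\varepsilon)\Phi_z^{x^z+\varepsilon}\,\big|\,X\big]-\omega R=\gamma\,[x^z]+\omega'. \tag{6.7}$$
Here $\omega'$ has size at most $C\zeta(\ell_0\delta+t)$, and
$$\gamma=\mathrm E\big[1_{S=\emptyset}\big(\rho(X+\varepsilon)-\rho(x^z+\varepsilon)\big)\,\big|\,X\big]=O(\delta+t).$$
Hence $\overline U_z$ has size at most $C(\delta+t)$. This also holds for $t>t_0$, since its size is always at most $C$.

Now let $t=0$. If $|\varepsilon_0|,|\varepsilon_1|\le\sqrt\sigma$, then $\langle\cdot\rangle$ acts as the identity, and
$$\begin{aligned}\rho(X+\varepsilon)-\rho(Z+\varepsilon)&=v(X_0)-\big(\Psi(X_0+\varepsilon_0)-\Psi X_0\big)+\big(\Psi(Z_0+\varepsilon_0)-\Psi Z_0\big)\\&=v(X_0)+O(\sigma^{\alpha/2}\delta).\end{aligned}$$
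The complementary event has probability at most $2\sigma$, and the left side is always $O(\delta)$. Therefore
$$\gamma=v(X_0)+O\big((\zeta+\sigma^{\alpha/2})\delta\big). \tag{6.8}$$

*All blocks.* The noises of different blocks are independent, so (4.3) also holds for the barred measures. We show by induction that the family $\{\bar\nu_i(z):|z-Z_{q_i}|\le t\}$ has size at most
$$A_i\delta+B_it,\qquad\text{with } A_i\le C^i,\quad B_i\le C4^{-i}. \tag{6.9}$$
The case $i=1$ has just been proved. By (6.6), the size at rank $i+1$ is at most
$$C_2\big(A_i\delta+CB_i\lambda^{-\ell_0}t\big)+C\zeta(\ell_i\delta+t)\big(A_i\delta+\sqrt d\,B_i\big).$$
Since $\ell_i\delta+t\le C$, we may take
$$B_{i+1}=C(\lambda^{-\ell_0}+\zeta)B_i\le B_i/4,\qquad A_{i+1}=CA_i+C\zeta\ell_iB_i\le CA_i+C.$$
The last inequality uses $\zeta\ell_i\le2^i$. This proves (6.9).

Apply (6.6) with $t=0$. The measure $\bar\nu_{i+1}(Z_{q_{i+1}})-\bar\nu_i(Z_{q_i})\otimes[Z]$ has size at most $C\zeta\ell_i\delta\,(C^i\delta+4^{-i})$. We sum over $i$, using $\ell_i\le2^i\ell_0$ and Lemma 6.2. Together with (6.7) and (6.8), this gives
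$$\big|\mathrm E\,T'-\mathrm E[g(Z_0)v(X_0)]\big|\le C\delta\big(\zeta\ell_0+\sigma^{\alpha/2}+mC^k\delta\big).$$

Next, $\mathrm E|g(Z_0)-g(X_0)|\le C\delta/h$ and $|v|\le\delta$. Taylor's formula for $v$ gives
$$\int gvf_\varphi=f_\varphi(x_*)v(x_*)+O(h^{s+1}+\delta h^\alpha).$$
Altogether,
$$\frac1\delta\Big|\frac{\mathrm E\,T}{f_\psi(x_*)}-v(x_*)\Big|\le C\Big(c_0+\zeta\ell_0+\sigma^{\alpha/2}+mC^k\delta+\frac\delta h+h^\alpha+\|f_\varphi-f_\psi\|_\infty\Big).$$
By (6.5), Proposition 3.1(iv) and the order in which the constants are chosen, the right side is at most $1/16$.

#### 6.4.4 Study of the variance term

The variables $\varepsilon_0,\varepsilon_1$ enter at most $2J+2$ windows, and the rest of the bad set is independent of them. On a $\psi$-orbit we have $|\rho(x+\varepsilon)|\le C(|\varepsilon_0|+|\varepsilon_1|)$. By (6.1), $R$ therefore has size at most $C\sigma$.

Now fix the noise, and let $S_i$ be the bad set of block $i$. By Lemma 6.1 and (6.4), $\nu_k(Z_m)$ has size at most
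$$w(\varepsilon)=C^k\big(\sigma+\delta+|\varepsilon_0|+|\varepsilon_1|\big)\prod_{i<k}C_2^{|S_i|}.$$
Thus $|T'|^2\le Ch^{-2d}\,w(\varepsilon)\,|\nu_k(Z_m)|\{|x_0-x_*|\le h\}$. We integrate over $X$ by Lemma 6.2, and then over the noise by (6.1) and the independence just noted. This gives
$$\mathrm E|T'|^2\le Ch^{-d}\,\mathrm E\,w(\varepsilon)^2\le C^k(\sigma^2+\delta^2)h^{-d}.$$
With (6.5), this is the required second moment bound.

Finally, by (6.2) and (6.4), $U$ and $W$ are bounded and Lipschitz in $y$ for the total variation norm. So $T$ is bounded and Lipschitz with constants $C^kh^{-d}\le\delta^{-C'}$. ∎

### 6.5 Proof of Theorem 4.1

We may assume that $n$ is large and that $\delta_n\le\delta_0$, since the risk is bounded. All values of $\delta$ in use exceed $n^{-(s+1)/d}$. Hence there are $O(\ln n)$ rounds, and the grids have polynomial cardinality. Each statistic involves $O(\ln n)$ observations, and it is bounded and Lipschitz with constants polynomial in $n$.

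Let $T_t$ be such a statistic shifted to time $t$, and let $V$ be its stationary second moment. Let $\mathcal A_t$ be the $\sigma$-field generated by $(X_j,\varepsilon_j)_{j\ge t}$. After integration over the noise, $T_t$ and $|T_t|^2$ are functions of $X_t$ with polynomial Lipschitz norms.

Fix a large $a$. By Proposition 3.1(iii), for a spacing $q=\lceil C'\ln n\rceil$, the first two moments of $T_t$ given $\mathcal A_{t+q}$ are within $n^{-2a}$ of the stationary ones. The pilot is computed from later observations, so it is fixed under this conditioning.

A group contains $N\ge n/(C'\ln^3n)$ terms. After conditional centering, they are reverse martingale differences. By Chebyshev's inequality, given all later variables, the group mean is within $C(\sqrt{V/N}+n^{-a})$ of the stationary mean with probability at least $3/4$. By the Azuma–Hoeffding inequality, the median has the same accuracy, up to a constant, outside an event whose probability is exponentially small in the number of groups. By a union bound, all medians are accurate outside an event of probability at most $n^{-2s/d}$. We now work outside this event.

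The mean of $|Y_1-\psi Y_0|$ is within $C\sigma$ of $\int|\varphi-\psi|f_\varphi$. Since the maps are Lipschitz, this integral lies between $c\|\varphi-\psi\|_\infty^{d+1}$ and $\|\varphi-\psi\|_\infty$. For a fine net and a small $\sigma_0$, the first pilot is therefore within $\delta_0$ of $\varphi$.

Suppose that $\|\varphi-\psi\|_\infty\le\delta$ with $\delta\ge\delta_n$. By Lemma 4.2,
$$\frac V{N\delta^2}\le(\ln n)^{C'}n^{C'p}\Big(\frac{\sigma^2}{n\delta^{(2s+2+d)/(s+1)}}+\frac1{n\delta^{d/(s+1)}}\Big).$$
This is as small as we wish if the constant in (4.5) is large enough. Hence $\psi+\widehat T/f_\psi$ is within $\delta/8$ of $\varphi$ on the grid. By density of $\mathcal F_0$ an admissible new pilot exists, and its error is at most $\delta/8+\delta/6+\delta/5<\delta/2$.

By induction the last pilot is within $\delta_n$ of $\varphi$. Proposition 3.1(iv) concludes the proof. ∎

### 6.6 Proof of Theorem 4.2

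Let $\phi_\sigma$ be the density of $\varepsilon_0$ on $E$, with $\sigma\le1$. Comparing the periodized sum with its largest term gives
$$c\le\sigma^de^{|y|_b^b/(b\sigma^b)}\phi_\sigma(y)\le C,\qquad|\nabla\ln\phi_\sigma|\le C\sigma^{-b}. \tag{6.10}$$
The score $\nabla\ln\phi_\sigma(\varepsilon_0)$ is centered. Its second moment is at most $C\sigma^{-2}$, because reduction modulo 1 does not increase Fisher information.

#### 6.6.1 Two hypotheses

Fix $\varphi\in\mathcal F$, and let $Z$ now denote a stationary $\varphi$-orbit. Let $u_1$ be a smooth vector field supported in the unit ball, with $u_1(0)=0$ and $Du_1(0)=I$. For small $h$ put
$$u=a\,h^{s+1}u_1\Big(\frac{\cdot-x_*}h\Big),\qquad H_\beta=\mathrm{id}+\beta u\quad(0\le\beta\le1).$$
We have $\|u\|_{C^{s+1}}\le Ca$, and the inequalities in A3.1 are strict. So, for a small fixed $a$, the map $H_1\varphi H_1^{-1}$ belongs to $\mathcal F$ for all small $h$. Its invariant density at $x_*$ is $f_\varphi(x_*)(1+ah^s)^{-d}$.

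Let $P_\beta$ be the law of $Y_t=H_\beta(Z_t)+\varepsilon_t$, $t<n$. By Le Cam's two-point inequality (Tsybakov, 2009, Chapter 2),
$$\|P_1-P_0\|\le1\quad\Longrightarrow\quad\mathcal R_n(\sigma)\ge ch^{2s}. \tag{6.11}$$

The two samples coincide unless $Z$ visits the support of $u$. Thus $\|P_1-P_0\|\le Cnh^d$, which gives $\mathcal R_n\ge cn^{-2s/d}$.

Differentiating the density of $P_\beta$ in $\beta$, we also get $\|P_1-P_0\|\le\sup_\beta\sqrt{\mathcal I_\beta}$, where
$$\mathcal I_\beta=\mathrm E\Big(\mathrm E\Big[\sum_{t<n}G_t\,\Big|\,Y_0,\dots,Y_{n-1}\Big]\Big)^2,\qquad G_t=-u(Z_t)\cdot\nabla\ln\phi_\sigma(\varepsilon_t).$$
The $G_t$ are orthogonal, and $\mathrm E\,G_t^2\le C\sigma^{-2}h^{2s+2+d}$. Taking $h^{2s+2+d}=c\sigma^2/n$, we conclude that
$$\mathcal R_n(\sigma)\ge c\,r_n(\sigma). \tag{6.12}$$
It remains to show that, for a suitable $\varphi$, the conditioning on $Y$ destroys a polynomial factor of the information.

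#### 6.6.2 Choice of the map

Let $\eta$ be small, and let $\tau$ now denote a constant much smaller than $\eta$. Until (6.13), the constants $c,C$ do not depend on $\eta$, $\tau$ or $\ell$.

Choose $\varphi$ with a homoclinic pair at distance at most $\Delta+\eta$, ending at a point $o$. Cut the pair at a remote time where the two orbits are within $\tau$ of each other. By Proposition 3.1(ii), preimages of high order of any point are $\tau$-dense. So we can continue the first orbit backward until it is within $\tau$ of $o$, and pull the second one back along it.

This gives distinct orbits $a^0,a^1$ indexed by $[0,\ell]$, with $\lambda^{-\ell}\le1/4$, such that
$$a^0_\ell=a^1_\ell=o,\qquad|a^i_0-o|\le2\tau,\qquad c\le\Delta':=\|a^1-a^0\|_b\le\Delta+2\eta.$$

Let $B$ be the closed ball of center $o$ and radius $4\tau$. Let $g_0,g_1$ be the inverse branches of $\varphi^\ell$ on $B$ with $g_i(o)=a^i_0$. They map $B$ onto disjoint subsets of $B$. The fixed point of $g_0$ is within $3\tau$ of $o$. Since $\mathcal F$ is invariant under conjugation by translations, we may assume that this fixed point is $x_*$.

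Let $k$ be the largest integer with $M^{\ell k}h\le\tau$. Then $u$ is supported in $g_0^k(B)$. We take $h$ so small that $k\ge2$ and $\ell\|u\|_\infty\le\tau$.

#### 6.6.3 Study of one visit

For $w\in\{0,1\}^k$, put $g_w=g_{w_1}\circ\dots\circ g_{w_k}$. Let $\Omega_t$ be the event that $Z_t\in g_w(B)$ for some word $w$, which is then unique. Let $\mathcal G_t$ be the $\sigma$-field generated by:

- all the $Y_j$, $j\ge0$;
- the point $z=Z_{t+\ell k}$ and the event $\Omega_t$;
- on $\Omega_t$, the inverse branch of $\varphi^t$ on $B$ which sends $Z_t$ to $Z_0$.

On $\Omega_t$ only the word remains unknown. Each $w$ defines an orbit $Z^w$, whose conditional probability given $\mathcal G_t$ is proportional to
$$\Pi(w)=f_\varphi(Z_0^w)\prod_{j<t+\ell k}\frac{\phi_\sigma(Y_j-H_\beta Z_j^w)}{|\det D\varphi(Z_j^w)|}.$$
Let $\pi_t$ be the conditional probability of the zero word, with $\pi_t=0$ outside $\Omega_t$. The variable $G_t$ vanishes unless $\Omega_t$ occurs with the zero word. Therefore
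$$\widetilde G_t:=\mathrm E[G_t\mid\mathcal G_t]=-\pi_t\,u(g_0^kz)\cdot\nabla\ln\phi_\sigma(Y_t-H_\beta g_0^kz),\qquad\mathrm E\,\widetilde G_t^2=\mathrm E[G_t^2\pi_t].$$

Let $e$ be a lift of $a^1-a^0$ with all coordinates in $[-\frac12,\frac12]$. Call $i\in\{2,\dots,k\}$ *ambiguous* if $\|\varepsilon-(\frac12+\eta)e\|_b\le\tau$ on the block of times $t+(i-1)\ell\le j<t+i\ell$. These events are independent of each other and of $(Z,\varepsilon_t)$. For small $\sigma$, each has probability at least
$$p'=\exp\big(-(\Gamma+C\eta)/\sigma^b\big).$$

Suppose that the true word is zero and that $i$ is ambiguous. In an arbitrary word $w$, change $w_i$ from 0 to 1. This affects $\Pi(w)$ as follows.

- On block $i$, the residual $Y-H_\beta Z^w$ is within $C\tau$ of $(\frac12+\eta)e$ before the change, and within $C\tau$ of $-(\frac12-\eta)e$ after it. By (6.10), the log-likelihood of the block increases by at least $(c\eta-C\tau)\sigma^{-b}-C\ell$.
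- Later points do not move. Earlier points move by at most $C\tau$ in total, which costs at most $C\tau\sigma^{-b}$ by (6.10).
- The density and the Jacobians together change by a factor at least $C^{-\ell}$.

For $\tau$ small with respect to $\eta$, and then $\sigma_0$ small, $\Pi(w)$ does not decrease. Hence every word supported by the ambiguous indices is at least as likely as the zero word. If there are $N$ such indices, then $\pi_t\le2^{-N}$. By independence,
$$\mathrm E\,\widetilde G_t^2\le C\sigma^{-2}h^{2s+2+d}\,(1-p'/2)^{k-1}. \tag{6.13}$$

#### 6.6.4 Study of the covariances

Each $\mathcal G_t$ contains the data, so $\mathcal I_\beta\le\mathrm E(\sum_{t<n}\widetilde G_t)^2$.

For $t>q$, define $\widetilde G_t'$ as $\widetilde G_t$, but omit from $\Pi(w)$ the factor $f_\varphi$ and the factors with $j<t-q$. For $j\le t$ we have $|Z_j^w-Z_j^{w'}|\le C\lambda^{j-t}$. So the omission changes each $\ln(\Pi(w)/\Pi(0))$ by at most $C\sigma^{-b}\lambda^{-\alpha q}$. Hence
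$$|\widetilde G_t-\widetilde G_t'|\le C\sigma^{-2b}\lambda^{-\alpha q},\qquad|\widetilde G_t|\le C\sigma^{-b}.$$

The variable $\widetilde G'_{t'}$ is a function of $Z_{t'-q}$ and $(Y_j)_{j\ge t'-q}$. If $t'\ge t+\ell k+q$, it is $\mathcal G_t$-measurable and does not involve $\varepsilon_t$. Thus
$$\mathrm E[\widetilde G_t\widetilde G'_{t'}]=\mathrm E[G_t\widetilde G'_{t'}]=0.$$
For the other pairs we use (6.13) and the Cauchy–Schwarz inequality. If $\sigma\ge1/n$ and $q=\lceil C\ln n\rceil$ with $C$ large, we obtain
$$\mathcal I_\beta\le C(\ell k+\ln n)\,n\sigma^{-2}h^{2s+2+d}(1-p'/2)^{k-1}+1/n.$$

From here on, constants may depend on $\eta$. Take
$$h^{2s+2+d}=\sigma^2n^{-1+c_1p'}(\ln n)^{-2},\qquad 0<c_1\le1/2.$$
Then $c\ln n\le k\le C\ln n$ for large $n$, uniformly in $c_1$. For small $c_1$, we have $(1-p'/2)^{k-1}\le2n^{-c_1p'}$, and so $\mathcal I_\beta\le C/\ln n$. By (6.11), for large $n$ and $1/n\le\sigma\le\sigma_0$,
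$$\mathcal R_n(\sigma)\ge c\,(\sigma^2/n)^{\frac{2s}{2s+2+d}}\,n^{cp'}(\ln n)^{-2}. \tag{6.14}$$

Put $\kappa=(p')^{1+\eta}$. If $\kappa\ln n\le1$, or if $n$ is bounded, (6.12) already gives $\mathcal R_n\ge c\,r_nn^\kappa$.

Otherwise, $p'\ln n\ge(\ln n)^{\eta/(1+\eta)}$ and $\sigma\ge c(\ln\ln n)^{-1/b}$. The first term of $r_n$ then dominates, and for small $\sigma_0$
$$n^{cp'}(\ln n)^{-2}\ge c\,n^{cp'/2}\ge c\,n^\kappa.$$
So (6.14) gives the same bound. Since $\kappa\ge\exp(-(\Gamma+O(\eta))/\sigma^b)$ and $\eta$ is arbitrary, the theorem follows. ∎

### 6.7 Proof of Theorem 4.3

The lower bound is Theorem 4.2. For the upper bound, note that $\mathrm E|\varepsilon_0|^2\le C\sigma^2$, and apply Theorem 4.1 with a small $\eta'$ in place of $\eta$.

The sum of $|\xi|^b/b$ over the $(2J+1)d$ coordinates of a window has a Gamma law with fixed shape. For small $\sigma$, (4.1) therefore gives
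$$C'p\le\exp\Big(-\frac{(\Delta/2-2\eta')^b}{b\sigma^b}\Big).$$
It suffices to choose $\eta'$ such that $(\Delta/2-2\eta')^b/b\ge\Gamma-\eta$. Corollaries 4.1 and 5.1 follow by taking logarithms, $\eta$ being arbitrary. ∎
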